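# A Short Equilibrium Analysis of Market Power Mitigation in Two-stage Electricity Markets with Linear Supply Function Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal, Chen, You, and Mallada analyzed two-stage electricity markets in which default bids replace the generators' linear supply functions in one stage. Costs are quadratic, and total demand is inelastic and nonzero. Their main theorem concerns day-ahead mitigation with at least three identical generators and a common, nonnegative cost estimation error. It determines exactly when a symmetric Nash equilibrium exists and gives the unique one in closed form. We give a shorter, self-contained proof, under the conventions for the loads' price expectations that the original proof uses. Measuring a generator's deviation by the quantity it sells yields one quadratic identity, which gives both the real-time price and global optimality. Nonexistence follows from explicit profitable deviations, chiefly the withdrawal of a bid. Withdrawal also proves, in a few lines, their companion theorem that real-time mitigation admits no pure-strategy Nash equilibrium.

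## I. Introduction

Wholesale electricity is commonly settled twice, first in a day-ahead market and then in a real-time market. Generators can influence prices through their supply bids. Even an inelastic load can do so, by choosing the stage in which it buys. A system-level market power mitigation (MPM) policy responds by replacing the supply bids of one stage with default bids derived from estimated costs.

Bansal, Chen, You, and Mallada [1] showed that the choice of stage is decisive. In their model, costs are quadratic, generators bid linear supply functions, and loads bid quantities. Real-time mitigation leaves no Nash equilibrium [1, Theorem 4]. Day-ahead mitigation, with at least three identical generators and a common estimation error, leaves a unique symmetric equilibrium if the number of loads satisfies an explicit inequality, and none otherwise [1, Theorem 6]. The proof of this main theorem differentiates a rational, generally nonconcave profit function twice.

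We show that this calculation can be avoided. We keep the model of [1], including its implicit assumption of nonzero total demand and the price expectations used in its proof, which we spell out in Definition 2. Our contributions are as follows.

1) We prove the whole day-ahead theorem: existence, uniqueness, the closed form, and nonexistence, including the boundary case. One quadratic identity replaces the first- and second-order calculations. It shows that each generator's bid is globally optimal, whereas the second-order test in [1] is local.

2) We trace both nonexistence results to one cause. Strategic loads hold the day-ahead price below the real-time price. Apart from degenerate profiles, equilibrium fails when a generator would be on the losing side of this gap, because it then does better by bidding zero. For real-time mitigation, this removes the need to solve the generators' problem.

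*Related work:* The closest work is [1], to which both theorems are due; see also the thesis [2]. The unmitigated market is analyzed in [3]. Default bids are studied further in [4], [5], where generators bid an intercept rather than a slope, and in [6]. We know of no proof of the two theorems shorter than those in [1].

Two ingredients of our argument are classical. Viewing a supply bid as the choice of a point on the residual demand curve goes back at least to Klemperer and Meyer [7], and Green [8] used this view with linear supply functions and forward contracts. Lemma 1 is the textbook linear Cournot calculation. Its solution also appears in [1], and loads were modeled as Cournot competitors in [9]. Our contribution is to combine these ingredients with the withdrawal argument and with an averaging argument for an idle real-time market. No cited result is used in the proofs.

*Paper Organization:* Section II describes the market. Section III states the results for each policy. Section IV compares the proofs and discusses their scope, and Section V concludes. The appendices contain the complete proofs.

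*Notation:* Superscripts $d$ and $r$ refer to the day-ahead and real-time stages. The index $j$ ranges over generators and $l$ over loads.

## II. Market Model

This section recalls the model of [1].

### A. Two-Stage Market Mechanism

There are $G\ge1$ generators and $L\ge1$ loads. Generator $j$ produces $g_j=g_j^d+g_j^r$ at cost $\frac{c_j}{2}g_j^2$, where $c_j>0$. Load $l$ divides its fixed demand as $d_l=d_l^d+d_l^r$. Total demand is $d=\sum_l d_l\neq0$. Reversing the sign of every quantity and price, while keeping the slopes below, preserves all payoffs. We therefore take $d>0$.

In stage $v\in\{d,r\}$, generator $j$ bids a slope $\theta_j^v\in\mathbb R$ and load $l$ bids a quantity $d_l^v\in\mathbb R$. With $\Theta^v=\sum_j\theta_j^v$ and $d^v=\sum_l d_l^v$, the dispatch and the price are

$$
g_j^v=\theta_j^v\lambda^v,\qquad \lambda^v=d^v/\Theta^v. \tag{1}
$$

When the total slope vanishes, two rules set the price. We state them as they are applied in the proofs of [1].

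**Rule 1.** If $\Theta^v=0$ and $d^v=0$, then $\lambda^v$ equals the price of the other stage.

**Rule 2.** If $\Theta^v=0$ and $d^v\ne0$, then $\lambda^v=0$.

In [1], Rule 2 also divides the zero-priced demand evenly among the loads. This affects none of our arguments.

### B. Participant Behavior and Market Equilibrium

Generators maximize profit and loads minimize payment, given respectively by

$$
\pi_j=\lambda^dg_j^d+\lambda^rg_j^r-\frac{c_j}{2}g_j^2,
\qquad
\rho_l=\lambda^dd_l^d+\lambda^r(d_l-d_l^d). \tag{2}
$$

All participants anticipate the effect of their bids on prices, and all strategies are pure.

**Definition 1.** A profile of bids is a *Nash equilibrium* if no participant can improve its objective in (2) by changing its own bid.

## III. Equilibrium Under an MPM Policy

Under either policy, the loads turn out to face a real-time price that they cannot influence. We first describe their behavior in that situation and then treat each policy.

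### A. Load Competition

**Lemma 1.** *Fix a total day-ahead slope $\Theta^d\ne0$ and a real-time price $\lambda^r$. The loads' bids are mutual best responses if and only if $\Theta^d>0$ and $d_l^d=\Theta^d\lambda^r/(L+1)$ for every $l$. In that case,*

$$
\lambda^d=\frac{L}{L+1}\,\lambda^r. \tag{3}
$$

The proof is in Appendix A.

### B. Real-Time MPM Policy

*1) Modeling the Policy:* The operator estimates $c_j$ as $c_j+\epsilon_j$, with $\epsilon_j\ge0$. In real time it replaces (1) by a dispatch of total output at estimated marginal cost:

$$
g_j=\frac{\lambda^r}{c_j+\epsilon_j},\qquad
\lambda^r=\frac{d}{\sum_k(c_k+\epsilon_k)^{-1}}. \tag{4}
$$

The remaining bids, $\theta_j^d$ and $d_l^d$, are made simultaneously.

*2) Nash Equilibrium:* The following result allows heterogeneous generators and asymmetric bids.

**Theorem 1** ([1, Theorem 4]). *For $d\neq0$, the market with a real-time MPM policy has no Nash equilibrium.*

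The proof is in Appendix B. Since total output is fixed, a day-ahead sale only displaces a real-time sale, and by (3) it does so at a worse price.

### C. Day-Ahead MPM Policy

*1) Modeling the Policy:* The operator imposes the day-ahead slopes $\theta_j^d=(c_j+\epsilon_j)^{-1}$. For identical generators with a common error, $c_j=c$ and $\epsilon_j=\epsilon$, this gives

$$
\Theta^d=\frac{G}{c+\epsilon},\qquad
g_j^d=\frac{\lambda^d}{c+\epsilon}=\frac{d^d}{G}. \tag{5}
$$

Loads lead by choosing $d_l^d$, and generators follow by choosing $\theta_j^r$. To apply Definition 1, one must say which real-time price a deviating load expects. The next definition records the conventions used in [1, Appendix D].

**Definition 2.** Load bids and a common slope $\theta_j^r=\theta^r$ form a *symmetric Nash equilibrium* if no generator gains by changing its slope, given all other bids, and no load gains by changing its quantity, given the other loads' bids. A deviating load forms its expectation as follows.

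- **(C1)** If the profile has $d^r\ne0$, the load expects the generators to move to the common nonzero slope at which each generator's profit is stationary in its own bid. The resulting price is extended by continuity to the one deviation that makes real-time demand zero.
- **(C2)** If the profile has $d^r=0$, the load expects the submitted slopes to remain in place.

Appendix C shows that the price in (C1) is well defined for $G\ge3$.

*2) Nash Equilibrium:* We can now state the main theorem.

**Theorem 2** ([1, Theorem 6]). *Let $d\ne0$ and $G\ge3$, and let $c_j=c>0$ and $\epsilon_j=\epsilon\ge0$ for all $j$. The market with a day-ahead MPM policy has a symmetric Nash equilibrium, in the sense of Definition 2, if and only if*

$$
\frac1L>\frac{c-\epsilon(G-2)}{(c+\epsilon)(G-2)}. \tag{6}
$$

*The symmetric equilibrium is then unique and is given by*

$$
g_j^d=\frac{c}{c+\epsilon}\,\frac{L}{L+1}\,\frac{G-1}{G-2}\,\frac dG,
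\qquad g_j^r=\frac dG-g_j^d, \tag{7a}
$$

$$
d_l^d=\frac{c}{c+\epsilon}\,\frac{1}{L+1}\,\frac{G-1}{G-2}\,d,
\qquad d_l^r=d_l-d_l^d, \tag{7b}
$$

$$
\theta^r=\frac1c\left(\frac{G-2}{G-1}-\frac{c}{c+\epsilon}\,\frac{L}{L+1}\right), \tag{7c}
$$

$$
\lambda^d=\frac{L}{L+1}\,\frac{G-1}{G-2}\,\frac{cd}{G},
\qquad \lambda^r=\frac{G-1}{G-2}\,\frac{cd}{G}. \tag{7d}
$$

The proof is in Appendix C, and its idea is as follows. Whatever the loads do, the generators' stationary bids mark up the marginal cost $cd/G$ by the factor $\frac{G-1}{G-2}$. The loads then discount this price by the factor $\frac L{L+1}$ in the day-ahead market. These two prices determine (7).

Condition (6) says that the slope (7c) is positive, so that generators sell in real time. If the slope were negative, they would be buying back at price $\lambda^r$ energy that they can produce for at most $\lambda^d<\lambda^r$ per unit.

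## IV. Discussions

### A. Comparison with the Original Proofs

The table lists what each part of the argument replaces.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Theorem 2, real-time price | First derivative of a rational profit function, with two auxiliary coefficients | Linear term of identity (8) |
| Theorem 2, generator optimality | Second derivative, with two more auxiliary coefficients (a local test) | Quadratic term of (8) (a global test) |
| Theorem 2, $d^r<0$ | Sign of that second derivative | A generator bids zero |
| Theorem 2, $d^r=0$ | Two subcases and a reduction to $d_l^r=0$ | One sum over the loads |
| Theorem 1 | Joint first-order conditions of both sides, with $G=1$ treated separately | Lemma 1, then a generator bids zero |

### B. Limitations of the Study

As in [1], Theorem 2 says nothing about heterogeneous generators or asymmetric generator bids.

Nor is it a statement about subgame perfection. If $-2d/(G-2)<d^r<0$, the stationary slope gives $s=(G-2)d^r/(cd)\in(-2/c,0)$ in (8), so it minimizes each generator's profit. Such a subgame has no symmetric equilibrium, and a convention such as (C1) is needed to price deviations that lead to it. Whenever $d^r>0$, the response in (C1) is an exact equilibrium of the generators' subgame. Convention (C2) is used only to exclude profiles with $d^r=0$.

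## V. Conclusions

In the model of [1], and under its equilibrium conventions, both Nash equilibrium theorems follow from elementary payoff comparisons. Load competition fixes the ratio of the two prices at $L/(L+1)$. Under real-time mitigation, this ratio makes every day-ahead sale a loss. Under day-ahead mitigation with at least three identical generators, it leaves one symmetric candidate, which is an equilibrium exactly when generators are sellers in real time.

## Appendix A: Proof of Lemma 1

Raising $d_l^d$ by $t$ raises $\lambda^d$ by $t/\Theta^d$, so it changes $\rho_l$ by

$$
\left(\lambda^d-\lambda^r+\frac{d_l^d}{\Theta^d}\right)t+\frac{t^2}{\Theta^d}.
$$

This is nonnegative for all $t$ exactly when $\Theta^d>0$ and $d_l^d=\Theta^d\lambda^r-d^d$. The right-hand side does not depend on $l$, so these equations have the unique solution $d_l^d=\Theta^d\lambda^r/(L+1)$. Then (1) gives (3). ∎

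## Appendix B: Proof of Theorem 1

By (4), neither $g_j$ nor $\lambda^r>0$ depends on the bids. Hence

$$
\pi_j=(\lambda^d-\lambda^r)\,g_j^d+\text{constant}.
$$

Suppose an equilibrium exists. If $\Theta^d=0$, Rule 2 makes day-ahead energy free, and a load lowers its payment without bound by increasing $d_l^d$. So $\Theta^d\ne0$, and Lemma 1 gives $\Theta^d>0$ and $0<\lambda^d<\lambda^r$. Some generator therefore has $g_j^d>0$, which makes $(\lambda^d-\lambda^r)g_j^d$ negative. Bidding $\theta_j^d=0$ raises this term to zero, a contradiction. ∎

## Appendix C: Proof of Theorem 2

*Step 1: Every symmetric equilibrium has $d^r\ne0$ and $\theta^r\ne0$.*

Suppose $d^r=0$, so that the loads pay $d^2/\Theta^d$ in total. If any one load moves $t>0$ to real time, then by (C2) the two prices become $(d-t)/\Theta^d$ and $\kappa t$. Here $\kappa=1/(G\theta^r)$, or $\kappa=0$ if $\theta^r=0$. Adding up what each load would pay after its own deviation gives

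$$
\frac{(d-t)(d-Lt)}{\Theta^d}+L\kappa t^2 .
$$

For small $t$ this is less than $d^2/\Theta^d$, so some load gains.

Suppose instead that $d^r\ne0$ and $\theta^r=0$. A generator that bids $\eta>0$ then supplies all of $d^r$. Its cost does not depend on $\eta$, while its revenue $(d^r)^2/\eta$ is unbounded as $\eta\downarrow0$.

*Step 2: The only candidate is (7).*

Consider any symmetric profile with $d^r\ne0$ and $\theta^r\ne0$. Then $g_j=d/G$, and the rivals of generator $j$ have total slope $s=(G-1)\theta^r\neq0$. If $j$ switches to a bid $\eta\ne-s$, its real-time sale changes by

$$
t=\frac{\eta\, d^r}{\eta+s}-g_j^r .
$$

Its rivals sell $t$ less, so the price becomes $\lambda^r-t/s$. Using $g_j^r/s=\lambda^r/(G-1)$, its profit changes by exactly

$$
\begin{aligned}
\Delta\pi_j
&=\Big(\lambda^r-\frac ts\Big)(g_j^r+t)-\lambda^rg_j^r-\frac{cd}{G}\,t-\frac c2\,t^2\\
&=\left(\frac{G-2}{G-1}\,\lambda^r-\frac{cd}{G}\right)t-\left(\frac1s+\frac c2\right)t^2 .
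\end{aligned} \tag{8}
$$

Since $\partial t/\partial\eta=sd^r/(\eta+s)^2\ne0$, the profit is stationary at $\eta=\theta^r$ if and only if the linear term vanishes, that is,

$$
\lambda^r=p:=\frac{G-1}{G-2}\,\frac{cd}{G},
\qquad\text{equivalently}\qquad \theta^r=\frac{d^r}{Gp}. \tag{9}
$$

Thus (9) holds at every symmetric equilibrium, and the price that loads expect under (C1) is the constant $p>0$. Lemma 1 and (5) now force (7b), (7d), and (7a). With these load bids,

$$
\frac{d^r}{Gp}=\frac{d}{Gp}-\frac{\lambda^d}{(c+\epsilon)p}
=\frac{G-2}{c\,(G-1)}-\frac{L}{(c+\epsilon)(L+1)}=:\theta^*, \tag{10}
$$

so (9) forces (7c). The inequality $\theta^*>0$ rearranges to $1+\frac1L>\frac{c(G-1)}{(c+\epsilon)(G-2)}$, which is (6).

*Step 3: The candidate is an equilibrium if and only if $\theta^*>0$.*

1) Let $\theta^*>0$. By (10), the bids (7b) and (7c) give $d^r>0$ and $\lambda^r=p$. No load gains, by Lemma 1. Since $s>0$, identity (8) gives $\Delta\pi_j=-(\frac1s+\frac c2)t^2\le0$ for every bid $\eta\ne-s$. The remaining bid $\eta=-s$ yields no real-time sale by Rule 2 and (1), and so earns the same as $\eta=0$. Hence no generator gains.

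2) Let $\theta^*=0$. The candidate is excluded by Step 1.

3) Let $\theta^*<0$. Then $g_j^r=\theta^*p<0$. By bidding zero, generator $j$ saves the payment $p\,|g_j^r|$ and raises its output by $|g_j^r|$, to $g_j^d$. By (5) and (3), its marginal cost over this range is at most $c\,g_j^d\le\lambda^d<p$. The deviation is therefore strictly profitable. ∎
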